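\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\D{{\mathcal D}}
\def\W{{\mathcal W}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Multiclass Boosting:\\ One Loop and One Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the multiclass boosting theorem of Brukhim, Daniely, Mansour and Moran: a learner that beats a random guess from any given list of labels can be boosted, with no realizability assumption and at a cost that does not depend on the number of classes. The original proof builds an initial list and then removes labels recursively, with a full run of boosting for each removal. We replace this by a single loop that outputs a weighted vote, and analyze it by maintaining one inequality. The proof is self-contained, and it saves a logarithmic factor in both the sample size and the number of oracle calls.
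\end{abstract}

\section{Introduction}

Boosting combines many slightly informative classifiers into an accurate one. With two labels, the standard argument is very short: reweight the examples, call the weak learner, and follow an exponential potential until the majority vote is correct on the whole sample \cite{FS97,SF12}.

With more labels, beating a uniform guess from the label set $\Y$ is not enough for boosting \cite{MS13}. Brukhim, Daniely, Mansour and Moran \cite{BDMM23} found a natural remedy. They give the weak learner a \emph{hint}, a list of $k$ candidate labels for each point, and ask for accuracy $1/k+\gamma$ whenever the lists contain the true labels. Their main theorem says that this ``better-than-random guess'' (BRG) condition suffices for boosting, even when $\Y$ is infinite.

\paragraph{The recursive proof.}
The proof in \cite{BDMM23} combines three procedures. A greedy covering procedure produces initial lists of size $O(\ln(m)/\gamma)$ for a sample of size $m$. A run of Hedge, analyzed through its regret bound, identifies a wrong label in every list. An outer recursion deletes that label, re-encodes the remaining ones and restarts Hedge, until one label is left. An induction over the levels of the recursion tracks the size, the correctness and the description length of the lists.

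\paragraph{A single loop.}
We show that the binary argument can be used almost directly. Keep one weighted vote, and let the hint consist of the labels whose share of that vote is at least $s$. There are at most $1/s$ such labels. So, as long as the true labels are among them, the weak learner has accuracy at least $s+\gamma$: it is always ahead of the threshold. If old votes are discounted, this lets us raise $s$ at a constant speed. At $s\le 0$ the hint is all of $\Y$, so no initial list is needed. At $s>1/2$ the true label wins the vote, so no labels need to be deleted.

\subsection{Main result}

We first fix the setting. Let $S=((x_i,y_i))_{i=1}^m$ be a sample from $\X\times\Y$. For an integer $k\ge2$, a \emph{hint of size $k$} is a function $\mu$ that assigns to each $x\in\X$ a set of at most $k$ labels.\footnote{To get a function $\X\to\Y^k$, as in \cite{BDMM23}, order and pad each set by a fixed rule.} As in \cite{BDMM23}, the trivial hint $\mu\equiv\Y$ is also allowed. We count its size as $k=\infty$, with $1/k=0$; for finite $\Y$ this only asks less of the learner. A hint is \emph{valid} if $y_i\in\mu(x_i)$ for all $i\in[m]$.

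A \emph{learning rule} $\W$ maps $m_0\ge 1$ examples and a hint to a hypothesis $h:\X\to\Y$. It is fixed before $S$ is drawn, and it may be randomized.

\begin{definition}[BRG call]\label{def:brg}
A \emph{call} to $\W$, with a distribution $p$ over $[m]$ and a hint $\mu$ of size $k$, runs $\W$ on $\mu$ and on $m_0$ examples drawn i.i.d.\ from $S$ according to $p$. The call is \emph{$\gamma$-BRG} if either $\mu$ is not valid, or the returned hypothesis $h$ satisfies
\[
\sum_{i=1}^m p(i)\,\ind[h(x_i)=y_i]\ \ge\ \frac1k+\gamma .
\]
\end{definition}

Under the empirical BRG condition \cite[Definition 2]{BDMM23}, every call is $\gamma$-BRG. Like the relaxed condition \cite[Definition 4]{BDMM23}, our theorem needs a guarantee only for valid hints that the booster actually submits.

\begin{theorem}[Boosting, informal; {\cite[Theorem 1]{BDMM23}}]\label{thm:informal}
There is a boosting algorithm that, for any distribution $\D$ over $\X\times\Y$, uses $m=\tilde O\big(m_0/(\gamma^3\epsilon)\big)$ examples and $\tilde O(1/\gamma^3)$ calls to $\W$, and has the following guarantee.\footnote{Here $\tilde O$ hides factors polylogarithmic in $m$ and $1/\delta$.} With probability at least $1-\delta$, if its calls are $\gamma$-BRG, then its output has error at most $\epsilon$ under $\D$.
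\end{theorem}

Theorem~\ref{thm:main} in Section~\ref{sec:result} is the formal statement. It is proved in Sections~\ref{sec:invariant} and~\ref{sec:compression}.

\subsection{Related work}

Weak learning conditions for multiclass boosting were studied systematically by Mukherjee and Schapire \cite{MS13}. Cho and Libgober \cite{CL21} require an edge over random guessing on every subset of a finite label set, and eliminate labels in successive epochs.

The closest work is \cite{BDMM23}. The BRG condition and the theorem are theirs, as are two ideas that we reuse: thresholding a vote gives a short list, and hints built from earlier weak hypotheses can be recomputed inside a compression scheme. Bressan et al.\ \cite{BBC25} extend the passage from weak learners to lists to cost-sensitive losses. We know of no earlier proof of Theorem~\ref{thm:informal} that avoids the recursion.

Our tools are classical. The exponential potential is that of Freund and Schapire \cite{FS97}. Discounting in prediction with expert advice was studied by Freund and Hsu \cite{FH08} and by Chernov and Zhdanov \cite{CZ10}, and the use of concavity in Equation~\eqref{eq:discount} below appears in \cite{CZ10}. In binary boosting, shrinking the ensemble before adding a hypothesis is the update of Shalev-Shwartz and Singer \cite{SS10}, which is a Frank--Wolfe step \cite{MHT22}. The generalization argument is due to Littlestone and Warmuth \cite{LW86}. Our contribution is to take each hint from the current discounted vote, at a rising threshold, so that the extra accuracy bought by the hint pays for the discounting.

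\section{Warmup: votes are hints}\label{sec:warmup}

The only multiclass ingredient in the proof is the following count.

\begin{lemma}[Votes give hints]\label{lem:hint}
Let $n>0$, and let $H:\X\times\Y\to[0,\infty)$ satisfy $\sum_y H(x,y)\le n$ for all $x$. For every real $\theta\le n/2$, the function $\mu(x)=\{y: H(x,y)\ge\theta\}$ is a hint of a size $k\ge2$ with $1/k\ge\theta/n$.
\end{lemma}

\begin{proof}
If $\theta\le0$, the hint is trivial and $1/k=0$. Otherwise at most $k=\lfloor n/\theta\rfloor\ge2$ labels have score at least $\theta$.
\end{proof}

The following intuition, which the proof does not use, explains the discounting. Suppose the true labels hold a share $s=\theta/n$ of the vote. By Lemma~\ref{lem:hint}, the next hypothesis has accuracy at least $s+\gamma$. In a plain average, the $t$-th hypothesis has weight $1/t$, so the share can be expected to grow by only about $\gamma/t$, which is too slow. We therefore give the newest hypothesis a fixed weight $1/n$. The share then grows by about $\gamma/n$ per round, and about $n/\gamma$ rounds suffice. Exponential weights on the examples make this progress hold for all of them at once.

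\section{Multiclass boosting in one loop}\label{sec:result}

For $m\ge3$ and $\gamma\in(0,1]$, set
\begin{equation}\label{eq:parameters}
n=\left\lceil\frac{4\ln m}{\gamma^2}\right\rceil,
\qquad
\theta_t=\frac{\gamma}{4}\,(t-n),
\qquad
T=\min\{t\in\mathbb N:\ \theta_t>n/2\}.
\end{equation}
Since $n\le 5\ln(m)/\gamma^2$, we have $T\le n+2n/\gamma+1\le 16\ln(m)/\gamma^3$.

\begin{algorithm}[H]
\caption{Boosting by a discounted vote}\label{alg:boost}
\begin{flushleft}
{\bf Given:} A sample $S\in(\X\times\Y)^m$ and an edge $\gamma$.\\
{\bf Output:} A classifier $\bar H:\X\to\Y$.
\end{flushleft}
\begin{algorithmic}[1]
\STATE Set $H_0\equiv0$ on $\X\times\Y$.
\FOR{$t=0,\ldots,T-1$}
\STATE Obtain $h_t$ by calling $\W$ with
\[
p_t(i)\ \propto\ e^{-\gamma(1-1/n)H_t(x_i,y_i)}
\qquad\text{and}\qquad
\mu_t(x)=\{y: H_t(x,y)\ge\theta_t\}.
\]
\STATE Set $H_{t+1}(x,y)=(1-1/n)\,H_t(x,y)+\ind[h_t(x)=y]$.
\ENDFOR
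\STATE Output $\bar H(x)=\arg\max_y H_T(x,y)$, breaking ties by a fixed rule.
\end{algorithmic}
\end{algorithm}

Line 4 preserves the bound $\sum_y H_t(x,y)\le n$, and $\theta_t\le n/2$ for $t<T$. So $\mu_t$ is a hint, and we submit it with the size $k_t$ given by Lemma~\ref{lem:hint}, which satisfies $1/k_t\ge\theta_t/n$.

\begin{theorem}[Boosting]\label{thm:main}
Let $\W$ be any learning rule, let $\D$ be any distribution over $\X\times\Y$, and let $\gamma,\epsilon,\delta\in(0,1]$. Let $m\ge3$ satisfy
\[
m\ \ge\ \frac{32\,m_0\,\ln(m)\,\ln(m/\delta)}{\gamma^3\,\epsilon}.
\]
Given $S\sim\D^m$, Algorithm~\ref{alg:boost} makes $T\le16\ln(m)/\gamma^3$ calls to $\W$. With probability at least $1-\delta$, if all of these calls are $\gamma$-BRG, then
\[
\Pr_{(x,y)\sim\D}\big[\bar H(x)\ne y\big]\le\epsilon .
\]
\end{theorem}

This is the guarantee of \cite[Theorem 2]{BDMM23}, with Algorithm~\ref{alg:boost} in place of the recursive booster. In both statements nothing is assumed about $\D$ or the size of $\Y$, and weak learning is an event concerning the hints used in the run. The bounds here are smaller by a factor of order $\ln m$: that theorem asks for $m\ge100\,m_0\ln^2(m)\ln(m/\delta)/(\gamma^3\epsilon)$ and uses order $\ln^2(m)/\gamma^3$ calls.

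\paragraph{Efficiency.}
For each $x$, the scores $H_t(x,\cdot)$ have at most $t$ nonzero entries, computed from $h_0(x),\ldots,h_{t-1}(x)$. A positive threshold is at least $\gamma/4$, so every nontrivial hint has size at most $4n/\gamma$. Counting oracle calls and evaluations of weak hypotheses as single steps, the running time is polynomial in $m$, $m_0$ and $1/\gamma$.

\section{Consistency via one invariant}\label{sec:invariant}

We first show that the score of every true label stays at or above the rising threshold. This part of the argument is deterministic.

\begin{lemma}[Invariant]\label{lem:invariant}
If all calls made by Algorithm~\ref{alg:boost} are $\gamma$-BRG, then for $t=0,\ldots,T$,
\begin{equation}\label{eq:invariant}
\Phi_t:=\sum_{i=1}^m e^{-\gamma H_t(x_i,y_i)}\ \le\ e^{-\gamma\theta_t}.
\end{equation}
Consequently, $\bar H(x_i)=y_i$ for all $i\in[m]$.
\end{lemma}

\begin{proof}
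The choice of $n$ gives $m\le e^{\gamma^2n/4}$, which is \eqref{eq:invariant} for $t=0$.

Assume \eqref{eq:invariant} for some $t<T$. Each term is at most the sum, so $H_t(x_i,y_i)\ge\theta_t$ for all $i$. That is, $\mu_t$ is valid. Hence the accuracy $a$ of $h_t$ under $p_t$ satisfies
\[
a\ \ge\ 1/k_t+\gamma\ \ge\ \theta_t/n+\gamma .
\]
Let $Z$ be the normalizing constant of $p_t$, which is the potential after discounting. By concavity of $u\mapsto u^{1-1/n}$,
\begin{equation}\label{eq:discount}
Z=\sum_{i=1}^m\Big(e^{-\gamma H_t(x_i,y_i)}\Big)^{1-1/n}
\ \le\ m^{1/n}\,\Phi_t^{\,1-1/n}
\ \le\ e^{-\gamma\theta_t}\cdot e^{\gamma\theta_t/n+\gamma^2/4}.
\end{equation}
The new vote multiplies the $i$-th term of $Z$ by $e^{-\gamma}$ if $h_t(x_i)=y_i$, and leaves it unchanged otherwise. Since $e^{-\gamma}\le1-\gamma+\gamma^2/2$ and $0\le a\le1$,
\begin{equation}\label{eq:vote}
\frac{\Phi_{t+1}}{Z}=1-a+ae^{-\gamma}
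\ \le\ 1-\gamma a+\gamma^2/2
\ \le\ e^{-\gamma a+\gamma^2/2}
\ \le\ e^{-\gamma\theta_t/n-\gamma^2/2}.
\end{equation}
When we multiply \eqref{eq:discount} by \eqref{eq:vote}, the terms $\gamma\theta_t/n$ cancel. This leaves $\Phi_{t+1}\le e^{-\gamma\theta_t-\gamma^2/4}=e^{-\gamma\theta_{t+1}}$, which completes the induction.

At $t=T$, the invariant gives $H_T(x_i,y_i)\ge\theta_T>n/2$ for every $i$. The scores at $x_i$ sum to at most $n$, so $y_i$ is the unique winner of the vote.
\end{proof}

\section{Generalization via sample compression}\label{sec:compression}

It remains to pass from the sample to $\D$. We include the standard argument of \cite{LW86} in full.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $T$ was noted after \eqref{eq:parameters}. Condition on the internal random bits that $\W$ uses in its $T$ calls; they are independent of $S$. Let $r=m_0T$, and let $I\in[m]^r$ be the sequence of indices drawn in these calls. For $J\in[m]^r$, write $S_J$ for the corresponding sequence of examples.

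The parameters \eqref{eq:parameters} depend only on $m$ and $\gamma$. Thus $H_t$ determines $\mu_t$, and together with the $m_0$ examples of round $t$ it determines $h_t$ and $H_{t+1}$. It follows that $\bar H=\rho(S_I)$ for a map $\rho:(\X\times\Y)^r\to\Y^\X$ that does not depend on $S$.

Call a classifier \emph{bad} if it is correct on all of $S$ but has error greater than $\epsilon$ under $\D$. For a fixed $J\in[m]^r$, at least $m-r$ examples have indices outside $J$, and they are i.i.d.\ and independent of $\rho(S_J)$. So $\rho(S_J)$ is bad with probability at most $e^{-\epsilon(m-r)}$. A union bound over $J$ gives
\[
\Pr[\bar H\text{ is bad}]
\ \le\ m^r e^{-\epsilon(m-r)}
\ \le\ m^{2r}e^{-\epsilon m}
\ \le\ \delta^{2r}\ \le\ \delta .
\]
Here we used $e^\epsilon\le m$, and then $\epsilon m\ge2r\ln(m/\delta)$, which follows from $r\le16m_0\ln(m)/\gamma^3$ and the assumption on $m$.

If all calls are $\gamma$-BRG, then $\bar H$ is correct on $S$ by Lemma~\ref{lem:invariant}. Unless it is bad, its error is therefore at most $\epsilon$.
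\end{proof}

\end{document}
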